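# Coarsening of jams in a multi-speed exclusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how jams emerge from homogeneous traffic in the multi-speed exclusion process of Furtlehner and Lasgouttes, that is, in a tandem of queues whose service rates are redrawn at every busy period. The road is infinite. The rates are bounded, with a distribution function that vanishes like a power $\alpha>2$ at its lower edge. The initial queues are independent and identically distributed, with any finite mean above the critical one. We prove that the excess vehicles gather in jams whose sizes and spacings are of order $t^{\alpha/(\alpha+2)}$, and we identify the space-time scaling limit as a lower envelope of Poisson lines. When the initial queues also have finite variance, the flow recorded by a fixed detector exceeds the fundamental diagram by $t^{-2/(\alpha+2)}$ times an asymptotically Weibull variable. All constants are explicit.

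## 1 Jam formation in a multi-speed exclusion process

Furtlehner and Lasgouttes [1] introduced an exclusion process for single lane traffic in which speed is a property of clusters. The front vehicle of a cluster jumps to the right at the rate of that cluster. If it lands just behind another vehicle, it takes over that vehicle's rate. Otherwise it starts a new cluster, whose rate is drawn from a distribution $F$.

They obtained the steady state in product form and related it to condensation: when slow rates are rare enough, the fluid phase cannot exceed a critical density. Stationary large deviations of the fundamental diagram were then studied in [2]. These works leave open how jams appear and grow, and how the time-averaged flow at a fixed detector fluctuates in the congested phase.

Two neighbouring models suggest different answers. Suppose that $F$ vanishes like a power $\alpha$ at its lower edge.

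* When rates are attached to vehicles once and for all [3, 4], platoons should grow like $t^{\alpha/(\alpha+1)}$, as in ballistic clustering [5]. The closest rigorous result to ours is due to Grigorescu, Kang and Seppäläinen [6]. Using monotone couplings, they proved that the correction to the current has this order, with upper and lower bounds on its law.
* For the totally asymmetric zero-range process with the same stationary tail as our model, the predicted growth is $t^{1/2}$ [7]. Rigorous work on this family includes coarsening on a fixed number of sites [8, 9] and the motion of an established condensate in the reversible case [10].

We show that the exponent here is $\alpha/(\alpha+2)$, and we find the scaling limit. The exponent can be guessed as follows. Suppose that the flow exceeds the minimal rate by $\varepsilon$ during a time $T$. Jams then collect $\ell=\varepsilon T$ vehicles, and lie a distance of order $\ell$ apart. Each of the $\ell$ excess vehicles has a chance to start a lasting cluster at each of $\ell$ places. The new cluster is slow enough with probability of order $\varepsilon^\alpha$. Hence $\ell^2\varepsilon^\alpha\simeq1$.

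The usual monotone coupling fails for this model, because one extra vehicle can merge two busy periods and change later rates. We rely instead on the one-way structure of the tandem and on its time reversal.

## 2 The infinite tandem queue

As in [1], queue $i\in\mathbb Z$ consists of the vehicles standing just behind the $i$-th empty site. Its state is $\eta_i=(X_i,R_i)$, where $X_i$ is its length and $R_i$ its rate, with $R_i=0$ when $X_i=0$. A client moves from $i$ to $i+1$ at rate $R_i$. A queue which becomes nonempty draws a rate from $F$ and keeps it until it empties.

We take the minimal rate as the unit and assume the following throughout.

**(A1)** $F$ is carried by a bounded interval $(1,r]$, and $F(1+v)\sim av^\alpha$ as $v\downarrow0$, with $a>0$ and $\alpha>2$.

This includes the continuous example of [1] with $\alpha>2$, for which $a=(r-1)^{-\alpha}$. A queue fed at Poisson rate $\lambda\le1$ is reversible with respect to

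$$\nu_\lambda(x,d\mu)=\nu_\lambda(X=0)\,(\lambda/\mu)^xF(d\mu),\qquad x\ge1 .$$

Its mean length $\bar x(\lambda)$ is continuous and strictly increasing on $[0,1]$. We write $\nu=\nu_1$ and

$$p=\nu(X=0)=\Big(\int\frac{\mu F(d\mu)}{\mu-1}\Big)^{-1},\qquad x_c=\bar x(1)=p\int\frac{\mu F(d\mu)}{(\mu-1)^2}<\infty .$$

**(A2)** The lengths $X_i(0)$ are i.i.d. with finite mean $\rho>x_c$. Given these lengths, the nonempty queues have independent rates of law $F$.

The density on the road is $d=\rho/(1+\rho)$, and the excess per queue is $\kappa=\rho-x_c$. Since the rates are bounded, the usual graphical construction defines the process.

Let $A_i(t)$ count the departures from queue $i$ up to time $t$. Define heights by $h_0=A_0$ and $h_{i-1}-h_i=X_i$, so that $h_i(t)=h_i(0)+A_i(t)$. Subtracting the contribution of the critical fluid gives

$$H_i(t)=h_i(t)-t+x_ci .$$

A large jam is a downward step of $i\mapsto H_i(t)$. The scales associated with a large time $T$ are

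$$\ell=T^{\alpha/(\alpha+2)},\qquad \varepsilon=\ell/T .$$

They satisfy $\ell^2\varepsilon^\alpha=1$. Moreover $\ell/\sqrt T$ is a positive power of $T$, precisely because $\alpha>2$.

## 3 Coarsening and the fundamental diagram

Let $\Pi$ be a Poisson process on $\mathbb R\times\mathbb R_+^2$ with intensity $pa\alpha v^{\alpha-1}\,dz\,db\,dv$, and set

$$\mathfrak h(z,t)=\inf\{-\kappa z'+b+vt:\ (z',b,v)\in\Pi,\ z'\le z\}.$$

For $t>0$, this is a nonincreasing step function of $z$. We denote the positions and sizes of its steps by $(z_n(t),m_n(t))$.

**Theorem 1.** *Assume (A1) and (A2), and let $T\to\infty$.*

*(i) The field $\ell^{-1}H_{\lfloor z\ell\rfloor}(tT)$, for $z\in\mathbb R$ and $t\ge0$, converges to $\mathfrak h$ in finite-dimensional distributions.*

*(ii) For every $t>0$,*

$$\frac1\ell\sum_iX_i(tT)\,\delta_{i/\ell}\ \Rightarrow\ x_c\,dz+\sum_nm_n(t)\,\delta_{z_n(t)},\qquad \sum_i\delta_{(i/\ell,\;X_i(tT)/\ell)}\ \Rightarrow\ \sum_n\delta_{(z_n(t),\,m_n(t))},$$

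*in law for the vague topologies on $\mathbb R$ and on $\mathbb R\times(0,\infty]$ respectively.*

Put $W=\mathfrak h(0,1)$. Integrating the intensity of $\Pi$ over $\{z\le0,\ -\kappa z+b+v\le y\}$ gives

$$P(W>y)=\exp\Big(-\frac{pa\,y^{\alpha+2}}{\kappa(\alpha+1)(\alpha+2)}\Big),\qquad y\ge0. \tag{1}$$

The sums $u=b+v$ have intensity $pa\,u^\alpha\,du\,dz$. By the Mecke formula, jams of size $m$ at time $1$ therefore have intensity $pa\,E[(W-m)_+^\alpha]\,dm\,dz$. The first moment of this intensity is $\kappa$ per unit length, so these jams carry the whole excess.

We now return to the road. Place a detector just ahead of the initial position of empty site $0$, and let $N(T)$ count the vehicles that pass it before time $T$.

**Corollary 2.** *Assume (A1), (A2) and $\operatorname{Var}X_0(0)<\infty$. Then*

$$T^{2/(\alpha+2)}\Big(\frac{N(T)}T-(1-d)\Big)\ \Rightarrow\ (1-d)\,W .$$

*Proof.* We have $N(T)\ge i$ exactly when empty site $i$ has moved back past the detector, that is, when $A_i(T)\ge i+\sum_{j=1}^iX_j(0)$. For $i=\lceil(1-d)(T+y\ell)\rceil$, the right side is $T+y\ell+o(\ell)$ in probability. The left side has the law of $T+H_0(T)$, and Theorem 1 applies. ∎

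Thus the congested branch of the fundamental diagram is the line $1-d$. The fluctuations around it are asymptotically one-sided, and larger than the central limit order $T^{-1/2}$.

The proof of Theorem 1 takes four sections. Section 4 sets up the tools. Section 5 computes the rate at which lasting jams are born. Section 6 shows that only slow jams can push the height down. Section 7 combines these two facts.

## 4 Busy periods and time reversal

From now on $B$ is an arbitrary fixed constant and times are at most $BT$. The letters $C,c$ denote positive constants independent of $T$, and "w.h.p." means with probability tending to one. We fix $\beta\in(2/\alpha,\,4/(\alpha+2))$, an interval which is nonempty because $\alpha>2$. We then fix $\gamma>0$ such that

$$\alpha\beta>2+9\gamma,\qquad \beta<1-7\gamma,\qquad \frac{1+\gamma}2<\frac\alpha{\alpha+2}. \tag{2}$$

### A queue with prescribed arrivals

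Let $\mathcal U_i$ be the $\sigma$-field generated by all the initial lengths and by the trajectories of the queues $j<i$. Given $\mathcal U_i$, queue $i$ is a single queue with prescribed arrivals. For an arrival time $\sigma$, put

$$e_i(\sigma)=P(X_i(\sigma-)=0\mid\mathcal U_i).$$

Fix $t$, and let $S$ be an independent Poisson process of rate $\mu$. An arrival time $\sigma\le t$ is a *ladder time* if a busy period opened at $\sigma$ and served at the points of $S$ would last until $t$. Equivalently, the walk $A_{i-1}-S$ steps up at $\sigma$ from a level to which it does not return by time $t$.

There is exactly one ladder time for each level from the minimum of the walk up to its final value, the latter excluded. We number them backwards as $\sigma_1>\dots>\sigma_Q$, where

$$Q=\max_{s\le t}\big(A_{i-1}(s,t]-S(s,t]\big).$$

The busy period opened at $\sigma_x$ holds $x$ clients at time $t$. The Markov property at arrival times gives

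$$P\big(X_i(t)=x,\ R_i(t)\in d\mu,\ \text{busy period opened after }0\mid\mathcal U_i\big)=F(d\mu)\,E_S[e_i(\sigma_x);\,Q\ge x]. \tag{3}$$

Since $e_i\le1$ and the initial rate has law $F$, it follows that

$$P(X_i(t)=x,\ R_i(t)\le1+v\mid\mathcal U_i)\le2F(1+v),\qquad x\ge1. \tag{4}$$

### Reversing time

Consider the open $L$-stage tandem fed at Poisson rate $1$. Its stationary law is $\nu^{\otimes L}$. Its stationary time reversal is the same tandem with clients moving to the left [11]. Both facts follow from $\mu\,\nu(x+1,d\mu)=\nu(x,d\mu)$ and $\mu\,\nu(1,d\mu)=pF(d\mu)$.

Set

$$M_i(t)=A_i(t)-\int_0^tR_i\,ds,\qquad M_i^*(t)=A_{i-1}(t)-\int_0^tR_i\,ds .$$

Then $X_i(t)-X_i(0)=M_i^*(t)-M_i(t)$. The process $M_i$ is a martingale given $\mathcal U_i$, and $M_i^*$ has martingale increments under the reversed dynamics. We often use the standard bound

$$P(\text{oscillation during a time }\tau\text{ is at least }u)\le4e^{-c\min(u^2/\tau,\,u)}, \tag{5}$$

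valid for a compensated counting process of rate at most $r$.

Start the open tandem as in (A2). Let $f_t$ be its density with respect to $\nu^{\otimes L}$, and let $\mathcal H_L(t)=\int f_t\log f_t\,d\nu^{\otimes L}$. This entropy is nonnegative and nonincreasing, and $\mathcal H_L(0)\le L(\rho\log r-\log p)$. Along a subsequence of values of $L$, the ratio $\mathcal H_L(n)/L$ converges for every integer $n$ to a nonincreasing limit $\mathcal H(n)\ge0$.

On a fixed time interval, a finite block far from the entrance converges in total variation to a block of the infinite system. This is how estimates will pass to $\mathbb Z$.

For a functional $G$ of the trajectory on $[t_0,t_1]$, let $\|e^G\|$ be the supremum of $E_{\rm stat}[g_0(\eta(t_0))\,e^G\,g_1(\eta(t_1))]$ over nonnegative unit vectors $g_0,g_1\in L^2(\nu^{\otimes L})$. Taking $g_k=\sqrt{f_{t_k}}$ shows that

$$E\Big[e^G\sqrt{f_{t_1}(\eta(t_1))/f_{t_0}(\eta(t_0))}\Big]\le\|e^G\|.$$

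By Jensen's inequality,

$$EG\le\log\|e^G\|+\tfrac12\big(\mathcal H_L(t_0)-\mathcal H_L(t_1)\big). \tag{6}$$

By the Cauchy–Schwarz inequality,

$$\|e^G\|^2\le\sup E_{\rm stat}[e^{2G}\mid\eta(t_k)],\qquad k=0,1. \tag{7}$$

**Lemma 3.** *Let $G$ be a functional of the trajectory of $K$ consecutive queues on $[0,t]$, with $|G|$ at most a constant times one plus their number of jumps. Suppose that $Ee^G\le1$ under the reversed dynamics, for every state at time $t$ and every stream of clients entering from the right. Then $EG\le CK$ in the infinite system, where $C$ depends only on $F$ and $\rho$.*

*Proof.* Cut the open tandem into blocks of $K$ queues, and let $G_{\rm tot}$ be the sum of the translates of $G$. Revealing the reversed blocks from right to left and using (7) gives $\|e^{G_{\rm tot}/2}\|\le1$. By (6), $EG_{\rm tot}\le\mathcal H_L(0)$. Divide by the number of blocks and let $L\to\infty$. ∎

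## 5 The nucleation mechanism

By (3), the birth rate of lasting jams depends on the probability that a queue is empty at a ladder time. Ladder times have vanishing density, so ordinary local equilibrium says nothing about them. We prove that they nevertheless see the critical state.

**Proposition 4.** *Uniformly in $t\le BT$ and $\mu\in(1,r]$,*

$$E\max_{n\le Q\wedge B\ell}\Big|\sum_{x\le n}\big(e_1(\sigma_x)-p\big)\Big|=o(\ell).$$

The argument is a weighted version of the one-block estimate [12]. It uses forward and backward martingales in the spirit of [13].

Let $K=\lceil\log^3T\rceil$, and put

$$Y=\sum_{j=1}^KX_j,\qquad \hat\lambda=\frac1K\sum_{j=1}^KR_j .$$

A *weight* is a process $w(s)\in[0,1]$ determined by $S$ and by the arrivals to queue $1$ during $(s,t]$. Given a weight, we write $I[f]=\int_0^tw(s)f(\eta(s))\,ds$.

Let $\eta^j$ be the configuration $\eta$ with one client removed from queue $j$. For a function $\psi$ of one queue, let $\psi^+$ be its expected value after one arrival.

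Let $\psi$ be bounded, and let $\Psi$ be a bounded function of queues $1,\dots,K$. Writing $\approx$ for equality up to $O(K^2\sqrt T)=o(\ell)$ in $L^1$, we claim that

$$\sum_{\text{arrivals }\sigma\text{ to }1}w(\sigma)\Psi(\eta(\sigma-))\approx I[R_1\Psi(\eta^1)], \tag{8}$$

$$I[R_j\psi(\eta_j)\Psi(\eta^j)]\approx I[R_i\psi^+(\eta^i_j)\Psi(\eta^i)],\qquad 1\le i,j\le K. \tag{9}$$

The right side of (8) is the compensator of the left side under the reversed dynamics. Under those dynamics their difference $D$ satisfies $Ee^{|D|/\sqrt T}\le C$. Lemma 3, applied with $S$ fixed, gives $E|D|\le CK\sqrt T$.

For (9), sum $w(s)\psi(\eta_j(s-))\Psi(\eta^j(s-))$ over the departure times of queue $j$. Given $\mathcal U_1$ and $S$, the forward compensator of this sum is the left side of (9). Its backward compensator is the right side with $i=j+1$. The two therefore agree up to $O(K\sqrt T)$. The case $\psi=1$, applied to the function $\eta\mapsto\psi^+(\eta_j)\Psi(\eta)$, then moves $i$ one step at a time. This proves (9).

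To detect subcritical blocks, we use the cutoff

$$\chi_\delta(y)=\min\big\{1,\ e^{-(y-(x_c-2\delta)K)/\sqrt K}\big\}.$$

**Lemma 5.** *Let $\chi$ be $1$ or $\chi_\delta$, and let $\mathcal E$ be any event. Suppose that the measure $1_{\mathcal E}\,w(s)\chi(Y(s))\,ds\,dP$ has mass at least $c\ell$, and normalize it. Let $J=1$, or let $J$ be uniform on $\{1,\dots,K\}$. If $X_J$ is tight under this measure, then every limit law of $(\eta_J,\hat\lambda)$ has the form $\nu_\lambda(d\eta)\,\pi(d\lambda)$, with $\pi$ carried by $[0,1]$.*

*Proof.* In (9), take $\psi$ continuous and $\Psi=\chi(Y+1)\,\omega(\hat\lambda)$ with $\omega$ Lipschitz. Average over $i$. Removing a client changes $\hat\lambda$ by $O(1/K)$. Hence $\omega(\hat\lambda)\big(R_J\psi(\eta_J)-\hat\lambda\psi^+(\eta_J)\big)$ has vanishing mean in the limit.

Given $\hat\lambda=\lambda$, the limit law thus satisfies the detailed balance equations of a queue fed at rate $\lambda$. These equations have a probability solution only for $\lambda\le1$, and that solution is $\nu_\lambda$. ∎

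Take $\chi=\chi_\delta$ in the lemma. Since $Te^{-\delta\sqrt K}\to0$, the mean of $Y/K$ under the normalized measure is at most $x_c-\delta+o(1)$. So $X_J$ is tight for uniform $J$, and $\int\bar x\,d\pi\le x_c-\delta$. By continuity of $\bar x$, the mean of $\pi$ is bounded away from $1$. Thus there is $\delta'>0$, depending on $\delta$ but not on the weight, such that

$$EI[\hat\lambda\,\chi_\delta(Y)]\le(1-\delta')\,EI[\chi_\delta(Y)]+o(\ell). \tag{10}$$

By (9), the same holds with $R_1$ in place of $\hat\lambda$.

We must also rule out that a weight selects times at which a queue is already long.

**Lemma 6.** *If $I[1]\le C\ell$, then for $1\le j\le K$ and $x\ge1$,*

$$EI[1_{\{X_j\ge x\}}]\le C\ell\,(x^{1-\alpha\beta}+T^{-c}).$$

*Proof.* We may take $x$ large. At a cost $C\ell T^{-c}$, we discard the times $s\le\sqrt T$ and the event $X_j(0)>T^{1/4}$, which is independent of $w$. The *age* at time $s$ is the time elapsed in the current busy period. For $\tau$ a power of $2$, let

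$$\mathcal S_\tau(s)=\{\text{age}<2\tau,\ X_j(s)\ge\tau^{1/2+\gamma}\}.$$

*Reduction to the events $\mathcal S_\tau$.* We first show that

$$P(X_j(s)\ge x\mid\mathcal U_j)\le Cx^{1-\alpha\beta}+C\sum_{\tau\ge x/2}P(\mathcal S_\tau(s)\mid\mathcal U_j). \tag{11}$$

Split the event into the ranges $X_j(s)\in[x',2x')$, with $x'=x,2x,4x,\dots$

* Rates at most $1+x'^{-\beta}$ contribute at most $Cx'^{1-\alpha\beta}$, by (4).
* If the age is less than $x'^{2-5\gamma}$, then $\mathcal S_\tau(s)$ holds for some $\tau\ge x/2$.
* In the remaining case the age lies in $[\tau,2\tau)$ for some $\tau\ge x/2$. By (2), the rate then exceeds $1+v_\tau$, where $v_\tau=\tau^{-1/2+2\gamma}$.

We treat the last case by comparison with slower rates. Fix an opening time in $(s-2\tau,s-\tau]$. Let $q(v)$ be the probability that the busy period lasts until $s$ when its rate is $1+v$. Let $q'(v)$ be the probability that, in addition, $\mathcal S_\tau(s)$ holds.

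Suppose that $v\ge v_\tau$ and $v'\le v/2$. Thinning the services from rate $1+v$ to rate $1+v'$ removes a Poisson number of points, with mean at least $\tau^{1/2+2\gamma}/2$. Hence

$$q(v)\le q'(v')+e^{-\sqrt\tau}.$$

By (A1), for $v$ below a small constant $v_0$, the $F$-mass of $(1+v,1+2v]$ is at most $C$ times that of $(1+v/4,1+v/2]$. Since $q$ is nonincreasing, all rates above $1+v_0$ can be treated as one class. Summing over dyadic classes gives

$$\int_{v>v_\tau}q\,dF\le C\int q'\,dF+Ce^{-\sqrt\tau}.$$

Now sum over the opening times with the factors $e_j(\sigma)$, including time $0$ if it is relevant. These factors add up to at most $C\tau$, because successive openings are separated by a departure. This proves (11).

*Estimate of $\mathcal S_\tau$.* On $\mathcal S_\tau(s)$, either $M_j$ or $M_j^*$ oscillates by at least $\tau^{1/2+\gamma}/3$ on $[(s-2\tau)_+,s]$. For the initial busy period, this uses $X_j(0)\le T^{1/4}\le\sqrt{2\tau}$. By (5), the oscillation of $M_j$ has probability at most $e^{-\tau^\gamma}$ given $\mathcal U_j$.

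Let $b(s)$ indicate that $M_j^*$ oscillates by at least $\tau^{1/2+\gamma}/6$ on the same interval. Put $\theta=\tau^\gamma/2$, and let $(s_k)$ be any grid of mesh $2\tau$. By (5), the functional $\sum_kw(s_k)(\theta b(s_k)-e^{-\theta})$ satisfies the hypothesis of Lemma 3. Therefore

$$\theta\,E\sum_kw(s_k)b(s_k)\le CK+e^{-\theta}E\sum_kw(s_k).$$

For $\tau\le T^{1/4}$, integrate over the position of the grid to get $E\int wb\,ds\le CK\tau+C\ell e^{-\theta}$.

For $\tau>T^{1/4}$, use the same inequality with the weight $1$ and a grid containing $t$. An interval of length $2\tau$ is covered by two grid intervals. So the oscillation of size $\tau^{1/2+\gamma}/3$ occurs for some $s$ with probability at most $CK\tau^{-\gamma}$, and it contributes at most $CK\ell\tau^{-\gamma}$.

Summing these bounds over $\tau$ completes the proof. ∎

*Proof of Proposition 4.* Put

$$Z(s)=\max_{s\le u\le t}\big(S(s,u]-A_0(s,u]\big).$$

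The ladder times are the arrival times at which $Z=0$. Read backwards in time, $Z$ increases by one at each point of $S$ and becomes $(Z-1)_+$ at each arrival.

Consider $V=e^{-\theta Z}\chi_\delta(Y)\in[0,1]$, where $\theta>0$ is fixed with $e^\theta(1-\delta')<1$. Its backward increment is

* at most $(e^{\theta+1/\sqrt K}-1)V$ at an arrival to queue $1$,
* equal to $-(1-e^{-\theta})V$ at a point of $S$,
* nonpositive otherwise.

These increments sum to at least $-1$. Take expectations, and use (8) and (10) with the weight $e^{-\theta Z}$. Since $\mu\ge1$,

$$-1\le(1-e^{-\theta})\big(e^\theta(1-\delta')-1+o(1)\big)\,E\!\int_0^tV\,ds+o(\ell).$$

Hence $E\int V\,ds=o(\ell)$. In particular, for every $\delta>0$,

$$E\int_0^t1\{Z=0,\ Y\le(x_c-2\delta)K\}\,ds=o(\ell). \tag{12}$$

Now fix $u>0$ and use the weight

$$w_u(s)=1\Big\{Z(s)=0,\ \int_s^t1_{\{Z=0\}}\le u\ell\Big\}.$$

Apply Lemma 5 with $\chi=1$, for any event $\mathcal E$ giving mass at least $c\ell$. By Lemma 6, $X_J$ is tight and $X_J\wedge x_cK$ is uniformly integrable. By (12), for uniform $J$ the latter has mean at least $x_c-o(1)$. Therefore $\int\bar x\,d\pi\ge x_c$, which forces $\pi$ to be the unit mass at $1$. Taking $J=1$, we conclude that $\eta_1$ converges in law to $\nu$.

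We have $\nu[R]=1$ and $\nu[R\,1_{\{X=1\}}]=p$. Choose for $\mathcal E$ the event on which either integral below has a given sign. Events of mass $o(\ell)$ need no argument, so we obtain

$$E\big|I[R_1-1]\big|+E\big|I[R_11_{\{X_1=1\}}-p]\big|=o(\ell).$$

By (8), the number of ladder times with $w_u=1$ is $I[1]+o(\ell)$ in $L^1$. The number of those which find the queue empty is $p\,I[1]+o(\ell)$.

Both counts increase with $u$, and $I[1]$ is $\ell$-Lipschitz in $u$. A fine grid of values $u\le B+1$ therefore gives the proposition with $1_{\{X_1(\sigma_x-)=0\}}$ in place of $e_1(\sigma_x)$. Conditioning on $\mathcal U_1$ and $S$ finishes the proof. ∎

A first consequence is an upper bound on the current. By translation invariance and (3),

$$\rho=EX_1(t)\ge\int_{\mu\le1+v\varepsilon}F(d\mu)\,E\sum_{x\le Q}x\,e_1(\sigma_x).$$

On the event in (13) below, $Q\ge u\ell$ w.h.p. for each of these rates. By Proposition 4 and summation by parts, the sum is then at least $pu^2\ell^2/2-o(\ell^2)$. For deterministic times $s\le t\le BT$, which may depend on $T$, we obtain

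$$\limsup_TP\big(H_0(t)-H_0(s)\ge v\varepsilon(t-s)+2u\ell\big)\le\frac{2\rho}{pa\,v^\alpha u^2}. \tag{13}$$

## 6 A minimum principle for the height

We now bound the height from below, by following it upstream along busy periods.

Fix $\bar v$ and $t_*\le BT$, and put $t_0=\lceil\sqrt T\rceil$. A *barrier* is a concave piecewise linear function $\varphi$ on $[0,t_*]$ with slopes in $[0,\bar v\varepsilon]$. Its *corners* are its breakpoints and $t_*$. We write $U_k=H_k-\varphi$.

Let $y_0$ be a large power of $2$, independent of $T$, and set

$$x_0=y_0^{1+\gamma/2},\qquad m=\lceil y_0^{1+\gamma}\rceil .$$

A *path* at position $(k,s)$, with $s\in[t_0,t_*]$, moves first to a position $(k,s')$ and then to $(k-1,s')$. The time $s'$ is chosen as follows.

* If $X_k(s)\le x_0$, then $s'=s$. This is a *flat step*.
* Otherwise, consider the closed busy period of queue $k$ that contains $s$, intersected with $[t_0,t_*]$, and let $R$ be its rate. Then $s'$ is the earliest minimizer on this interval of the convex function $D(u)=(R-1)u-\varphi(u)$. This is a *vertical step*.

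After a vertical step, the path goes on to $(k-1,s')$ only if $s'>t_0$ is an end of the busy period, in which case $X_k(s')\le1$. Otherwise it stops at $(k,s')$. When it stops, either $s'=t_0$, or $s'$ is a corner at which queue $k$ is busy and $R-1<\varphi'(s'-)\le\bar v\varepsilon$. We also stop the path when $k\le-T^2$.

**Proposition 7.** *Let $\delta>0$, let $y_0$ be large enough, and let $\Phi$ be a deterministic family of at most $T$ barriers. W.h.p., for every $\varphi\in\Phi$ and every starting point $(i,t)$ with $|i|\le B\ell$, all positions $(k,s)$ of the path satisfy*

$$U_i(t)\ge U_k(s)-\delta(\ell+i-k).$$

We attach three numbers to each step.

* For a vertical step, the *gain* is $\Delta=D(s)-D(s')\ge0$.
* For a vertical step, the *size* $y$ is the smallest power of $2$ that is at least $1$, at least $\sqrt{|s-s'|}$, and at least the oscillation of $M_k$ between $s$ and $s'$.
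* We put $x=X_k(s')$ if the path goes on to $(k-1,s')$, and $x=0$ otherwise.

For a flat step, $\Delta=y=0$. Every complete step satisfies

$$U_k(s)-U_{k-1}(s')\ge\Delta-y+x_c-x, \tag{14}$$

and an incomplete one satisfies $U_k(s)-U_k(s')\ge\Delta-y$.

Initial portions of paths are also called paths. The *length* of a path is $\Lambda=\sum(1+x_c+x+y+\Delta)$. Along a portion of length $l$, the site and the value of $U$ vary by at most $l$, and the time varies by at most $l^2$.

We work on an event which holds w.h.p. by (5) and the law of large numbers. On it, all sizes are at most $2\sqrt T\log T$, all starting heights are at most $T^2$ in absolute value, and $\Lambda+\ell+1\le T^4$. In this section, constants do not depend on $y_0$.

### Long vertical steps

The next estimate is a counting argument of the kind used for greedy lattice animals [14].

**Lemma 8.** *W.h.p., every path satisfies*

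$$\sum_{\text{steps with }y\ge y_0}y^{1+\gamma}\le Cy_0^{-\gamma}\Lambda+o(\ell).$$

*Proof.* Fix a size $y\ge y_0$. At most $\Lambda/y^{1+2\gamma}$ steps have $\Delta\ge y^{1+2\gamma}$. We split the other steps of size $y$ into two types, and mark them using a time grid of mesh $y^{2-\gamma}/2$.

*First type: $|s-s'|\ge y^{2-\gamma}$.* Then $R\le1+y^{-\beta}$. Indeed, $y^{-\beta}\ge2\bar v\varepsilon$ for large $T$, because $\beta<4/(\alpha+2)$. A larger rate would thus give $\Delta\ge y^{2-\gamma-\beta}/2\ge y^{1+2\gamma}$.

Mark such a step by $(k,u,h_k(u))$, where $u$ is a grid time strictly between $s$ and $s'$. Given $\mathcal U_k$, prescribing $h_k(u)$ prescribes $X_k(u)$. By (4), the conditional probability that queue $k$ is busy at $u$, with such a rate and a prescribed height, is at most $Cy^{-\alpha\beta}$.

*Second type: $|s-s'|<y^{2-\gamma}$.* Mark the step by $(k,u)$, where $u$ is a grid time nearest to $s$. Then $M_k$ oscillates by more than $y/2$ within distance $2y^{2-\gamma}$ of $u$. By (5), this also has conditional probability at most $Cy^{-\alpha\beta}$.

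In both cases the event concerns only the initial lengths and the queues up to $k$. The probability bounds at distinct sites therefore multiply.

Suppose that a path has $N\ge\max(\Lambda/y^{1+2\gamma},\log^2T)$ marks of one type. Consider the portions joining the start to the first mark and each mark to the next, end steps included. Round their lengths up to multiples $n_jy^{1+2\gamma}$. Then $\sum n_j\le3N$, so there are at most $8^N$ sequences $(n_j)$, and $\prod n_j\le3^N$.

Given $n_j$ and the preceding mark, the number of choices of site, grid time and height for the next mark is at most

$$C(n_jy^{1+2\gamma})^4/y^{2-\gamma}=Cn_j^4y^{2+9\gamma}.$$

The barrier, the starting site, the integer part of the starting time and the starting height can be chosen in at most $T^C$ ways. The probability that such a path exists is thus at most $T^C(Cy^{2+9\gamma-\alpha\beta})^N$. By (2), this is at most $T^C2^{-N}$ for large $y_0$. The sum over $N$ and $y$ tends to zero.

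So w.h.p. every path has at most $3\Lambda/y^{1+2\gamma}+2\log^2T$ steps of size $y$. Multiply by $y^{1+\gamma}$ and sum over $y\le2\sqrt T\log T$, using the last condition in (2). ∎

### Overloaded stretches of fluid

Flat steps should cross about $x_c$ clients per queue. The reason is that an overloaded stretch without a long queue quickly creates one. We quantify this by canonical paths, as in [15].

In the open tandem, let $\zeta^{+j}$ denote the configuration $\zeta$ after an arrival to queue $j$. The Dirichlet form dominates $\sum_j\mathcal D_j(g)$, where

$$\mathcal D_j(g)=\tfrac12\int E\big(g(\zeta^{+j})-g(\zeta^{+(j+1)})\big)^2\,\nu^{\otimes L}(d\zeta)$$

and the expectation is over independent draws of the new rates.

Let $\mathcal B_k$ be the set of configurations with the following property. For some $m'\le m$, the queues $k-m'+1,\dots,k$ all have length at most $2x_0$, and together they hold more than $(x_c+\delta/2)m$ clients.

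**Lemma 9.** *For large $y_0$,*

$$\int_{\mathcal B_k}g^2\,d\nu^{\otimes L}\le e^{-m^c}\int g^2\,d\nu^{\otimes L}+m^C\sum_{k-m<j<k}\mathcal D_j(g).$$

*Proof.* It is enough to treat one value of $m'$. A *move* transfers one client between two queues of this window, leading from $\zeta^{+j}$ to $\zeta^{+j'}$. We measure moves by $\nu^{\otimes L}(d\zeta)$ together with the draws. By the triangle inequality, the squared increment of $g$, integrated over all moves, is at most $m^C\sum\mathcal D_j(g)$.

We shall transport the restriction of $\nu^{\otimes L}$ to our set by a random sequence of at most $Cm^2$ moves, with two properties:

* the expected occupation measure of the moves has density at most $m^C$;
* the final measure has density at most $m^Ce^{-m^c}$.

Summing the increments of $g$ along the sequence and applying the Cauchy–Schwarz inequality then proves the lemma, with a smaller $c$.

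*Emptying one queue.* If no queue of the window is empty, transfer all the clients of a fastest queue to another queue of the window. Moving a client to a slower queue does not decrease $\prod\mu_j^{-x_j}$, where the product is over nonempty queues. The two queues and the number of clients moved can be chosen in at most $m^3$ ways. So the moves and the resulting measure have density at most $m^C$.

The resulting measure lives on the set $\mathcal B'$ where some queue is empty, all lengths are at most $4x_0$, and the total lies between $(x_c+\delta/2)m$ and $m^2$. Under $\nu$, the variable $X\wedge4x_0$ has mean at most $x_c$ and variance at most $4x_0x_c$. Bernstein's inequality gives

$$\nu^{\otimes L}(\mathcal B')\le e^{-cm/x_0}\le e^{-m^c}.$$

*Resampling the other queues.* Use an empty queue as a reservoir. For the other queues, draw independent target states $\eta'_j$ from $\nu$, conditioned to hold at most $(x_c+\delta/4)m$ clients in total. This condition has probability at least $1/2$.

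The differences $X_j-X_j'$ have a positive sum. By the cycle lemma, some cyclic rotation of them has all its partial sums positive. Treat the queues in that order: empty each one into the reservoir, then refill it to its target state. The reservoir never empties once it has opened. We give it a rate drawn from $F$ conditioned to be at most $1+m^{-2}$.

To bound the density of moves, fix the reservoir, the rotation and the queue being treated. This costs a factor $m^3$. Drop all constraints on $\eta$ and $\eta'$, which costs a factor $2$. There are then three contributions.

* Exchanging the treated coordinates of $\eta$ and $\eta'$ preserves the product measure. So the queues other than the current one and the reservoir have density at most one.
* The state of the current queue comes from one of at most $m^2$ initial or target states with the same rate. These states are at least as long, so their $\nu$-weights are no larger.
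* The state of the reservoir satisfies $\mu^{-x}\ge e^{-1}$, and conditioning its rate costs a factor $Cm^{2\alpha}$.

The moves therefore have density at most $m^C$. At the end, every queue of the window other than the reservoir is in its target state. Integrating out the initial state of the window produces the additional factor $\nu^{\otimes L}(\mathcal B')$, as required. ∎

### Exceptional events along a path

A *cell* is a set $\{k\}\times[t_0+jy_0^2,\ t_0+(j+1)y_0^2]$, with $j\ge0$, whose time interval meets $[t_0,t_*]$. We give it three scores:

* $\Theta_1$ indicates that $M_k$ oscillates by at least $x_0/5$ in the cell;
* $\Theta_2$ indicates the same for $M_k^*$;
* $\Theta_3$ is the fraction of the cell's time during which the configuration lies in $\mathcal B_k$.

Scores are added over sets of cells. The score of a path is the total of the three scores over the cells containing its positions.

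**Lemma 10.** *For large $y_0$, w.h.p. every path has score at most $3m^{-6}(\Lambda+\ell+1)$.*

*Proof.* We first claim that, for some $\theta=m^{-C}$, every set $V$ of cells of the open tandem at distance at least $m$ from the entrance satisfies

$$\|e^{\theta\Theta_q(V)}\|\le\exp\big(e^{-m^c}|V|\big),\qquad q=1,2,3. \tag{15}$$

For $q=1,2$, reveal the cells site by site and in time order, in the direction of the forward or the reversed dynamics respectively. Then use (5) and (7).

For $q=3$, we use the Feynman–Kac bound [16, Appendix 1]. For a bounded potential $\mathcal P_s$, it states that

$$\log\Big\|e^{\int\mathcal P_s(\eta(s))ds}\Big\|\le\int\sup_{\|g\|_2=1}\Big\{\int\mathcal P_s\,g^2\,d\nu^{\otimes L}-\sum_j\mathcal D_j(g)\Big\}\,ds .$$

Each bond belongs to at most $m$ windows, so Lemma 9 gives (15).

Next we cover the paths by a small family of sets. Divide space-time into boxes of $N_0$ sites and duration $N_0^2$, where $N_0$ is a large power of $m$. Use the distance $|k-k'|+\sqrt{|s-s'|}$. The start of a path is a checkpoint, and so is each position at distance more than $N_0$ from the preceding checkpoint.

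Let $n=\lceil\Lambda+\ell\rceil$. Round the distances between successive checkpoints up to multiples $n_jN_0$. Then $\sum n_j\le2n/N_0$, and the box of each checkpoint can be chosen in at most $Cn_j^3$ ways given the previous one. Every position lies in the box of a checkpoint or in an adjacent box.

Hence the cells of the path are contained in a member $V$ of a deterministic family $\mathcal V_n$, where for large $T$

$$\#\mathcal V_n\le e^{Cn/N_0},\qquad |V|\le CN_0^2n,\qquad V\text{ lies over the sites }[-Cn,Cn].$$

Put $\theta'=\theta m^{-6}$. Choose the exponent in $N_0$, and then $y_0$, so large that $\#\mathcal V_n\le e^{\theta'n/8}$ and $e^{-m^c}|V|\le\theta'n/8$.

Fix $q$. Let $\mathcal E_0$ be the event that $\Theta_q(V)>m^{-6}n$ for some $n\in[\ell,T^4]$ and some $V\in\mathcal V_n$. Let $\mathcal E_i$ be its translate by $i$. In the open tandem, define

$$e^G=\sum_{\text{collections}}\ \prod_{(n,V)}e^{\theta\Theta_q(V)-\theta'n/2}.$$

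The sum runs over all collections, including the empty one, of translates of such pairs $(n,V)$ whose site intervals are disjoint and lie in $[m+1,L]$. By (15) and the triangle inequality,

$$\|e^G\|\le\Big(1+\sum_{n\ge\ell}e^{-\theta'n/4}\Big)^L.$$

On the other hand, the Vitali covering lemma gives $G\ge c\theta'\,\#\{i:\mathcal E_i\text{ holds}\}$, where $i$ ranges over the sites at distance at least $CT^4$ from both ends.

Apply (6), divide by $L$, and let $L\to\infty$ along the subsequence of Section 4. This yields

$$c\theta'P(\mathcal E_0)\le\sum_{n\ge\ell}e^{-\theta'n/4}+\tfrac12\big(\mathcal H(t_0)-\mathcal H(\infty)\big).$$

Since $\theta'$ is fixed and $t_0\to\infty$, we get $P(\mathcal E_0)\to0$. ∎

*Proof of Proposition 7.* Consider a path that crosses $n=i-k$ queues. Call a vertical step *short* if $y<y_0$. In a complete short step, $X_k$ varies by more than $x_0-1$ within at most two cells. One of these cells has $\Theta_1+\Theta_2\ge1$.

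Cut each run of flat steps into pieces of $m$ sites, the last piece being possibly shorter. Call a piece *heavy* if it holds more than $(x_c+\delta)m$ clients. Suppose that $\Theta_1$ vanishes on the cells of a heavy piece and on the next cell upstream. Then each of these queues has at most $x_0$ departures per unit time. So the rightmost cell of the piece has $\Theta_3\ge y_0^{-2}$.

The number of short steps and heavy pieces is therefore at most $1+Cm^2\times(\text{score})$. Each of them contributes at most $Cm^2$ to $\sum(x+y)$. The remaining pieces contribute at most $(x_c+\delta)n$, plus $Cm$ for each run.

There is at most one more run than there are vertical steps, and $m\le2y^{1+\gamma}$ for a step of size $y\ge y_0$. Lemmas 8 and 10 now give, for large $y_0$ and then large $T$,

$$\sum(x+y)\le(x_c+\delta)n+\delta\Lambda+\delta\ell .$$

Substituting the definition of $\Lambda$ yields

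$$\sum(x+y)\le x_cn+C\delta\Big(n+\ell+\sum\Delta\Big).$$

Sum (14) along the path. For small $\delta$, the gains absorb the term $C\delta\sum\Delta$. Renaming $\delta$ finishes the proof. ∎

Take $\varphi=0$ in Proposition 7. The path can then stop only at time $t_0$ or at a site $k\le-T^2$. In both cases, the law of large numbers gives

$$H_k(s)\ge H_k(0)-s\ge-\kappa k-o(\ell+|k|).$$

Choose $\delta<\kappa$ in the proposition. For every $\delta>0$ we obtain, w.h.p.,

$$H_i(t)\ge-\kappa i-\delta\ell\qquad\text{for all }|i|\le B\ell,\ t\le BT. \tag{16}$$

For $t\le t_0$, this follows directly from $A_i\ge0$.

## 7 Identification of the limit

We now use rescaled units, and write $\hat H_i(t)=H_i(tT)/\ell$. By (13), (16) and the monotonicity of $h_i$ in $i$, the variable $\max_{|i|\le B\ell}|\hat H_i(t)|$ is tight, uniformly in $t\le B$.

### The fluid is not depleted

Apply Lemma 5 on $[0,BT]$ with $w=\chi=1$ and $J=1$. Tightness holds because $EX_1=\rho$. By (16), the time average of $ER_1$ is at least $1-o(1)$. So $\pi$ is the unit mass at $1$. Then (10) gives $E\int_0^{BT}\chi_\delta(Y)\,ds=o(T)$ for every $\delta>0$.

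Hence every $t>0$ can be approached from below by deterministic times $t'=t'(T)$ at which $P(Y\le(x_c-\delta)K)\to0$ for all $\delta>0$. Apply Markov's inequality to the number of such deficient blocks in $[-B\ell,B\ell]$. For every $\delta>0$ it shows that, w.h.p.,

$$\hat H_k(t')\ge\hat H_i(t')-\delta\qquad\text{for all }-B\ell\le k\le i\le B\ell. \tag{17}$$

### Proof of Theorem 1(i)

The case $t=0$ is the law of large numbers. Fix finitely many triples $(z_j,t_j,y_j)$ with $t_j>0$, and put

$$u_*(z,v)=\max\{y_j-vt_j:\ z_j\ge z\},\qquad \Xi(z)=pa\alpha\int_0^\infty\big(u_*(z,v)+\kappa z\big)_+v^{\alpha-1}\,dv,$$

with $\max\emptyset=-\infty$. By the definition of $\mathfrak h$,

$$P\big(\mathfrak h(z_j,t_j)>y_j\text{ for all }j\big)=e^{-\int\Xi}.$$

Choose $B$ larger than all the numbers $|z_j|$, $t_j$ and $|y_j|/\kappa$. Choose $\bar v$ such that $\bar vt_j>y_j+\kappa B$ for all $j$. Say that a site $i\in(-B\ell,B\ell]$ *blocks* if, for some $j$ with $i\le z_j\ell$, queue $i$ is busy at time $t_j$, has rate at most $1+\bar v\varepsilon$, and satisfies $\hat H_i(t_j)\le y_j$. We shall prove that

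$$P(\text{no site blocks})\to e^{-\int\Xi}. \tag{18}$$

The proof remains valid if the $t_j$ depend on $T$ and converge.

*The height before the first blocking site.* Let $\varphi_z$ be the least concave nondecreasing function on $[0,\max_jt_j]$ such that $\varphi_z(0)=-\kappa z$ and $\varphi_z(t_j)\ge y_j$ whenever $z_j\ge z$. It decreases with $z$. For $|z|\le B$, its slopes are at most $\bar v$ and its values are at most $\kappa B$.

We claim that w.h.p., for every $i$ such that no site up to $i$ blocks,

$$\hat H_i\ge\varphi_{i/\ell}-\delta\quad\text{on the whole time interval.} \tag{19}$$

Before time $t_0/T$, this follows from (16). At later times, apply Proposition 7 with the rescaled barrier $\varphi_{i/\ell}$, and follow the path until it stops or reaches site $-B\ell$.

If it ends at time $t_0/T$ or at site $-B\ell$, then $\hat H-\varphi_{i/\ell}\ge-o(1)$ there, by (16). If it stops at a corner, the barrier has positive slope to the left of that corner. By minimality of the barrier, the corner is a time $t_j$ with $z_j\ge i/\ell$ at which the barrier equals $y_j$. The queue there is busy and slow but does not block, so its height exceeds the barrier. This proves (19).

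Call site $i$ *regular* if, with $z=i/\ell$,

$$\hat H_{i-1}\ge\varphi_z-\delta,\qquad \hat H_{i-1}(0)\le-\kappa z+\delta,\qquad \max_j\hat H_{i-1}(t_j)\le C_\delta .$$

This event belongs to $\mathcal U_i$. For $C_\delta$ large, with probability at least $1-\delta-o(1)$, all sites up to and including the first blocking one are regular.

*The probability that a regular site blocks.* We count the blocking busy periods as in (3). Fix a rate $\mu=1+v\varepsilon$ with $v\le\bar v$, and consider the rescaled walk

$$\Gamma(s)=\ell^{-1}\big(h_{i-1}(sT)-S(sT)+x_ci\big).$$

We have $\Gamma(s)=\hat H_{i-1}(s)-vs+o(1)$ uniformly in $s$. By (5), the exceptional event for $S$ contributes a negligible amount to the count.

If a busy period opens when the walk steps up from level $u$ and lasts until $t_j$, its height at $t_j$ is $u+vt_j+o(1)$. Put $u_j=y_j-vt_j$ for the indices with $z_j\ge z$. Discard the levels within $3\delta$ of $-\kappa z$ or of some $u_j$; they carry $O(\delta\ell)$ ladder times. Among the other levels, only those below $u_*=\max u_j$ can block.

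Fix such a level $u$. The function $\varphi_z(s)-vs$ is concave and is at least $u_j$ at $t_j$. By regularity, $\Gamma>u$ on the convex hull of the times $t_j$ with $u_j>u$. There are two cases.

* If $u<-\kappa z$, the same inequality extends back to time $0$. This level carries no blocking ladder time.
* If $u>-\kappa z$, then $\Gamma(0)<u$. This level carries exactly one ladder time, which is the same for all these $t_j$.

Thus, up to $O(\delta\ell)$ exceptions, the blocking openings are $(u_*+\kappa z)_+\ell$ consecutive ladder times for the time $t_j$ that attains $u_*$. Their indices are $O(\ell)$, by regularity. By Proposition 4, the sum of $e_i$ over them is

$$p\,(u_*+\kappa z)_+\,\ell+O(\delta\ell),$$

up to an error of mean $o(\ell)$.

Now integrate over the rate, using $\ell^2F(1+v\varepsilon)\to av^\alpha$. The initial busy period adds only $O(\ell^{-2})$. Given $\mathcal U_i$, the expected number of blocking busy periods is therefore

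$$\ell^{-1}\big(\Xi(z)+O(\delta)\big),$$

up to an error of mean $o(1/\ell)$. After the first blocking busy period has ended, the same count with $e_i\le1$ bounds the expected number of further ones by $O(1/\ell)$. So the conditional probability of blocking has the same expansion.

Let $\iota$ be the first site which blocks or is not regular. We have shown that, uniformly in $i$,

$$P(\iota>i)=1-\frac1\ell\sum_{-B\ell<k\le i}\Xi(k/\ell)\,P(\iota\ge k)+O(\delta)+o(1).$$

Gronwall's lemma, followed by $\delta\to0$, proves (18).

*Conclusion.* By (18) and (19),

$$\liminf_TP\big(\hat H_{\lfloor z_j\ell\rfloor}(t_j)\ge y_j-\delta\text{ for all }j\big)\ge e^{-\int\Xi}.$$

For the reverse inequality, use (18) at the times $t_j'$ of (17). A blocking site then forces $\hat H_{\lfloor z_j\ell\rfloor}(t_j')\le y_j+\delta$ for some $j$. By translation invariance and (13), with $v$ arbitrarily large, this height w.h.p. increases by at most $\delta$ between $t_j'$ and $t_j$. Hence

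$$\limsup_TP\big(\hat H_{\lfloor z_j\ell\rfloor}(t_j)>y_j+2\delta\text{ for all }j\big)\le e^{-\int\Xi}.$$

Since $\int\Xi$ is continuous in the $y_j$, part (i) follows. ∎

### Proof of Theorem 1(ii)

The number of clients in an interval of queues is a difference of two heights $h_i$. So part (i) gives the convergence of the mass measures. Their limit dominates $x_c\,dz$, and therefore (17) holds at time $t$ itself. It remains to show that each limiting atom is carried by a single queue.

Call a site *slow* if it is busy at time $t$ with rate at most $1+\bar v\varepsilon$. Fix $B_0$, and apply Proposition 7 with the rescaled barrier $s\mapsto\bar vs$ on $[0,t]$. Together with (16), it shows that w.h.p. every site $|i|\le B_0\ell$ satisfies one of two alternatives:

* $\hat H_i(t)\ge\min(\bar vt-\kappa B_0,\ \kappa B)-\delta$;
* $\hat H_i(t)\ge\hat H_k(t)-\delta$ for some slow site $k\in(-B\ell,i]$.

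By tightness, we can choose $\bar v$ and $B$ so large that the first alternative never occurs, with probability as close to one as we wish.

By (4), given $\mathcal U_k$, site $k$ is slow with $|\hat H_k(t)|\le C$ with probability $O(1/\ell)$. Combining this with tightness, we see that for small $\delta_1$, with probability close to one, no two slow sites of $[-B\ell,B\ell]$ lie within distance $\delta_1\ell$.

Consider an interval $(i_1,i_2]\subset[-B_0\ell,B_0\ell]$ of length at most $\delta_1\ell$. If it contains no slow site, the second alternative and (17) give $\hat H_{i_2}\ge\hat H_{i_1}-2\delta$. If it contains one slow site $k$, they give

$$\hat H_{k-1}\ge\hat H_{i_1}-2\delta,\qquad \hat H_{i_2}\ge\hat H_k-2\delta .$$

In both cases, all but one of the queues in the interval together hold at most $(4\delta+x_c\delta_1)\ell$ clients. Since $\delta$ and $\delta_1$ are arbitrary, the convergence of the mass measures implies that of the point processes. ∎

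## 8 Perspectives

Under (A1) and (A2), Theorem 1 describes the congested phase from homogeneous traffic to well separated jams. Beyond the exponent $\alpha$, the limit field depends on the rate distribution and on the initial state only through $pa$ and $\kappa$.

The proof is specific to the infinite line, where the arrivals to a queue do not depend on its own services. On a ring of $L$ queues, setting $\ell\simeq L$ suggests that a single jam remains after a time of order $L^{1+2/\alpha}$. We have not proved this, and we do not treat the critical case $\rho=x_c$.

It would also be interesting to include the queues with hysteresis proposed in [1, 2]. Those satisfying partial balance still have an explicit time reversal, so the entropy estimates of Section 4 should carry over. What is missing is a substitute for the ladder formula (3) when the rate can change within a busy period.
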